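# The Sample Complexity of Case-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Griffiths and Bridge showed that the case-based learner $CB1(\sigma)$, which stores every example, is consistent exactly when its similarity measure $\sigma$ is *predictive*. We strengthen this to a characterisation of its sample complexity. For every predictive measure and every non-trivial concept space, the number of examples necessary and sufficient is $\Theta((\kappa+\ln(1/\delta))/\epsilon)$, where $\kappa$ is the independence number of a 'covering' relation. The measure need not be symmetric or come from a metric, and the leading constant of our upper bound is best possible.

We then apply the theorem to $k$-literal monomials on $N$ bits. The best fixed similarity measure has $\kappa=\Theta(k2^{N-k}/N)$. The idealised learner $CB2$, which knows the relevant bits, has $1.067^k\le\kappa\le1.139^k$ for large $k$, whereas bounds through the size or VC dimension of its hypothesis space are at least $1.618^k$. Its equal weights are far from optimal: with geometrically decreasing weights, an executable case-based learner attains the optimal sample complexity for monomials.

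## 1 Introduction

This paper determines how many examples a nearest-neighbour learner needs in the noise-free PAC model. We work in the framework of Griffiths and Bridge [GB95a] [GB95b]. Their main theorem [GB95a, Thm 4.3] says that $CB1(\sigma)$ is consistent if and only if $\sigma$ is predictive. On a finite example space this implies PAC learning, but it does not distinguish a good predictive measure from a bad one.

Earlier finite-sample guarantees mostly take one of two forms. Some measure the capacity of the hypothesis space [GB95a] [GB97] [Han16]. Others cover the example space by small sets, usually under metric or margin assumptions [AA91] [KP95] [GKK14] [DS23]. To our knowledge, none has a matching lower bound for each similarity measure and target, and both kinds can be far from the truth (Example 3.3 and Proposition 5.6).

Our main result, Theorem 4.5, gives matching bounds in every case. It has the following consequences, each of the form $\Theta((K+\ln(1/\delta))/\epsilon)$.

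| Learner and concept space | In [GB95a] | $K$ obtained here |
|---|---|---|
| $CB1(\sigma_H)$ on $M_{N,k}$, $k\le\sqrt N$ | hypothesis space has VC dimension $\Omega(N)$ | $k2^{N-k}$ |
| Best $CB1(\sigma)$ on $M_{N,k}$ | not treated | $k2^{N-k}/N$ |
| $CB2$ on $M_{N,k}$ | upper bounds through $k2^k$ and $\ln\lvert H_t\rvert$ | $\tau_k$, eventually between $1.067^k$ and $1.139^k$ |
| VS-CBR on $M_N$ | experiments | $\tau_N$ |
| VS-CBR with geometric weights on $M_N$ | not treated | $N$ |

Section 2 fixes notation and §3 introduces the covering relation. Section 4 proves the main theorem and applies it to fixed similarity measures. Section 5 treats measures that depend on the target or the sample, and §6 draws conclusions.

## 2 Definitions

The *example space* $X$ is finite or countable. A *concept* is a function $t:X\to\{0,1\}$, and a *concept space* $C$ is a set of concepts. We call $t(x)$ the *class* of $x$. Throughout, $C$ contains at least one non-constant concept.

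Write $[n]=\{1,\dots,n\}$ and $D_N=\{0,1\}^N$. A *monomial expression* $U$ is a set of literals on distinct bits, and $h_U$ is their conjunction. The $3^N$ monomials on $D_N$ form the space $M_N$. Those with exactly $k$ literals form $M_{N,k}$, where we always take $1\le k\le N$.

### 2.1 PAC Learning

A training sample consists of $m$ independent draws from a distribution $\mu$ on $X$, labelled by a target $t\in C$. The *error* of a hypothesis $h$ is $er_\mu(h,t)=\mu\{x: h(x)\ne t(x)\}$.

**Definition 2.1 Sample Complexity.** *The sample complexity $m_L(C,\delta,\epsilon)$ of a learner $L$ is the least $m_0\ge1$ such that, for all $m\ge m_0$, all $t\in C$ and all $\mu$, the output of $L$ has error at least $\epsilon$ with probability less than $\delta$. It is infinite if there is no such $m_0$. The learner is PAC for $C$ if this quantity is finite for all $\delta,\epsilon\in(0,1)$.*

When we describe a sample complexity by $\Theta(\cdot)$, the constants are absolute, $\epsilon\le1/40$ and $\delta\le1/3$.

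## 3 Case-Based Representation and Covering

A *similarity measure* is any function $\sigma:X\times X\to[0,1]$. A *case-base* $CB$ is a finite set of labelled points, called *exemplars*. We write $CB\subseteq t$ if the labels agree with $t$. As in [GB95a], ties are resolved in favour of the negative class:

$$h_{\langle CB,\sigma\rangle}(x)=1\iff \exists (y,1)\in CB\ \ \forall (z,0)\in CB:\ \sigma(x,y)>\sigma(x,z).\tag{1}$$

On $D_N$, the *weighted feature count* with non-negative weights $v$, not all zero, is
$$\sigma_v(x,y)=1-\frac{\sum_i v_i|x_i-y_i|}{\sum_i v_i}.$$
Equal weights give the *unweighted feature count* $\sigma_H$.

**Definition 3.1 Covering.** *Fix $t$ and $\sigma$. A point $y$ covers a point $x$, written $y\to x$, if $t(y)=t(x)$ and every $z$ with $t(z)\neq t(x)$ satisfies*
$$\sigma(x,y)>\sigma(x,z)\ \text{ if } t(x)=1,\qquad \sigma(x,y)\ge\sigma(x,z)\ \text{ if } t(x)=0.$$

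Apart from the treatment of ties, this is the relation that Ritter *et al* [RWLI75] used to thin a stored data set. Here it is taken over the whole example space. In general it is neither symmetric nor transitive.

The two conditions of [GB95a, Defn 4.4] say that $\sigma$ is *predictive* of $C$ exactly when covering is reflexive for every $t\in C$. In particular, a measure with $\sigma(x,y)<\sigma(x,x)$ for all $y\neq x$ is predictive of every $C$.

**Definition 3.2 Independence Number.** *A set is independent for a relation $\to$ if it contains no distinct $x,y$ with $y\to x$. Let $\kappa(t,\sigma)$ be the supremum of the sizes of the finite sets that are independent for covering, and let $\kappa(C,\sigma)=\sup_{t\in C}\kappa(t,\sigma)$.*

Constant concepts have $\kappa(t,\sigma)=1$, and all others have $\kappa(t,\sigma)\ge2$. The next two propositions connect covering with classification.

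**Proposition 3.1 Covered Points.** *If $CB\subseteq t$ has an exemplar covering $x$, then $h_{\langle CB,\sigma\rangle}(x)=t(x)$.*

**Proof:** If $t(x)=1$, the covering exemplar satisfies (1). If $t(x)=0$, it is a negative exemplar at least as similar to $x$ as every positive one, so (1) fails. □

**Proposition 3.2 Witnesses.** *Let $t$ be non-constant, and let $Y$ be a finite set of points of class $t(x)$, none of which covers $x$. Then there is a point $z$ of the other class with the following property. If $CB\subseteq t$ contains $z$, and all its exemplars of class $t(x)$ lie in $Y$, then $h_{\langle CB,\sigma\rangle}(x)\neq t(x)$.*

**Proof:** If $Y$ is empty, any $z$ of the other class will do. Otherwise choose $y\in Y$ maximising $\sigma(x,y)$, and let $z$ violate the condition of Definition 3.1 for this $y$.

If $t(x)=1$, then $\sigma(x,z)\ge\sigma(x,y')$ for all $y'\in Y$, so (1) fails. If $t(x)=0$, then $\sigma(x,z)>\sigma(x,y')$ for all $y'\in Y$, so the positive exemplar $z$ satisfies (1). □

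In metric spaces, Dasgupta and So [DS23] [DS24] bound online mistakes using covers by *mutually-labelling* sets. These are sets whose diameter is less than the distance from any member to the other class. Such a set meets an independent set at most once, so $\kappa$ is at most the size of any such cover. It can be much smaller.

**Example 3.3 A Threshold.** Let $X=\mathbb Q$ and $\sigma(x,y)=1/(1+|x-y|)$, and let $t(x)=1$ iff $x>\sqrt2$. Of two points in the same class, the one nearer $\sqrt2$ covers the other. Hence $\kappa(t,\sigma)=2$. Yet there is no margin and no finite mutually-labelling cover, since one of its sets would contain points arbitrarily close to $\sqrt2$. □

## 4 Learning with Fixed Similarity Measures

**Definition 4.1 The Learner $CB1(\sigma)$** [GB95a]. *Place the whole training sample in $CB$ and output $h_{\langle CB,\sigma\rangle}$.*

We bound the error of this learner from above in §4.1, and obtain the matching lower bound and the main theorem in §4.2. Monomial targets are considered in §4.3.

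### 4.1 The Mass Left Uncovered by a Sample

By Proposition 3.1, the error is at most the mass of the points that the sample fails to cover. This is a directed form of the 'missing mass', whose metric version is studied by Maurer [Mau22].

Bounding a mean by leaving out one example is classical [HLW94]. Campi and Garatti [CG08] compute all the moments of a risk by counting subsets of a larger sample, in a setting where a bounded number of examples determines the solution. We use the same general device. In our setting $\kappa$ examples need not determine the covered set, and the count comes instead from the following theorem.

**Lemma 4.1 Path Partitions** (Gallai and Milgram [GM60]). *If a finite directed graph has no independent set of more than $\kappa$ vertices, its vertices can be partitioned into at most $\kappa$ directed paths.*

**Proposition 4.2 Moments of the Uncovered Mass.** *Let $\to$ be a reflexive relation on $X$ with no independent set of more than $\kappa$ points. Draw $x_1,\dots,x_m$ independently from $\mu$, and put $u=\mu\{x: x_i\not\to x\text{ for all } i\in[m]\}$. Then for every integer $r\ge1$,*
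$$\mathbb E\,u^r\le\frac{\kappa(\kappa+1)\cdots(\kappa+r-1)}{(m+1)(m+2)\cdots(m+r)}.\tag{2}$$

**Proof:** Draw $r$ further points $x_{m+1},\dots,x_{m+r}$. Form a directed graph on $[m+r]$, with an arc from $i$ to $j\neq i$ whenever $x_i\to x_j$. By reflexivity, non-adjacent indices carry distinct points. The graph therefore has no independent set of more than $\kappa$ vertices.

Call $T\subseteq[m+r]$ *closed* if no arc enters $T$ from outside. Given the first $m$ points, the set $\{m+1,\dots,m+r\}$ is closed with probability $u^r$. By symmetry, all $r$-sets are equally likely to be closed. Hence
$$\mathbb E\,u^r=\mathbb E\,\#\{\text{closed } r\text{-sets}\}\Big/\binom{m+r}{r}.$$

For each outcome, partition the graph into at most $\kappa$ directed paths by Lemma 4.1. A closed set that contains a vertex also contains its predecessor on the path, so it meets every path in an initial segment. It is determined by the lengths of these segments, which are non-negative integers with sum $r$. There are thus at most $\binom{\kappa+r-1}{r}$ closed $r$-sets, and (2) follows. □

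**Corollary 4.3** *In the setting of Proposition 4.2, let $\delta,\epsilon\in(0,1)$ and $\ell=\ln(1/\delta)$. If $m\ge(\kappa+\sqrt{2\kappa\ell}+\ell)/\epsilon$, then $\Pr(u\ge\epsilon)<\delta$.*

**Proof:** For $0\le\theta<1$, inequality (2) gives
$$\mathbb E\,e^{\theta mu}\le\sum_{r\ge0}\binom{\kappa+r-1}{r}\theta^r=(1-\theta)^{-\kappa}.$$
Put $s=\sqrt{2\ell/\kappa}$ and $a=\kappa(1+s+s^2/2)$. Then $a\le m\epsilon$ and $a/\kappa<e^s$. Markov's inequality with $\theta=1-\kappa/a$ yields
$$\Pr(u\ge\epsilon)\le\Pr(mu\ge a)\le e^{\kappa-a}(a/\kappa)^\kappa<e^{\kappa-a+\kappa s}=e^{-\ell}.\qquad\square$$

### 4.2 Sample Complexity of $CB1(\sigma)$

An uncovered point may still be classified correctly, because the points that would mislead the learner may be missing from the sample. Proposition 3.2 shows that one misleading point for each member of an independent set is enough. We can therefore give all these witnesses substantial probability.

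**Proposition 4.4 Lower Bound.** *Let $t$ be non-constant and have an independent set of size $K$. Let $\epsilon\le1/40$ and $1\le m\le K/(16\epsilon)$. Then there is a distribution under which $CB1(\sigma)$, given $m$ examples, has error at least $\epsilon$ with probability at least $1/3$.*

**Proof:** Put $q=\lceil8\epsilon m\rceil$. Since $q\le\lceil K/2\rceil$, there is an independent set $F$ of $q$ points, all of one class. For each $x\in F$, let $z_x$ be given by Proposition 3.2 with $Y=F\setminus\{x\}$.

Let $p=2\epsilon/q$. Define $\mu$ by placing, for each $x\in F$, mass $p$ on $x$ and mass $1/q-p$ on $z_x$. Masses are added where witnesses coincide.

Every sampled point of the same class as $F$ lies in $F$. So $x\in F$ is misclassified whenever the sample omits $x$ and includes $z_x$. This event has probability at least
$$(1-p)^m-(1-1/q)^m.$$
The first term is at least $3/4$, because $pm\le1/4$. The second is zero if $q=1$. If $q\ge2$, then $q\le16\epsilon m\le2m/5$, so the second term is at most $e^{-5/2}<1/12$.

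The number $Z$ of misclassified members of $F$ therefore has $\mathbb EZ\ge2q/3$. Since $Z\le q$, we also have $\mathbb EZ\le\frac q2+\frac q2\Pr(Z\ge q/2)$. Hence $Z\ge q/2$ with probability at least $1/3$, and in that event the error is at least $pq/2=\epsilon$. □

**Theorem 4.5 Sample Complexity of $CB1(\sigma)$.** *Let $\sigma$ be any similarity measure, and write $\kappa=\kappa(C,\sigma)$. Then $CB1(\sigma)$ is PAC for $C$ if and only if $\sigma$ is predictive of $C$ and $\kappa$ is finite. In that case, with $\ell=\ln(1/\delta)$,*
$$\max\left\{\frac{\kappa}{16\epsilon},\ \frac{(1-\epsilon)\ell}{\epsilon}\right\}\ \le\ m_{CB1(\sigma)}(C,\delta,\epsilon)\ \le\ \left\lceil\frac{\kappa+\sqrt{2\kappa\ell}+\ell}{\epsilon}\right\rceil.\tag{3}$$
*The upper bound holds for all $\delta,\epsilon\in(0,1)$, and the lower bound for $\epsilon\le1/40$ and $\delta\le1/3$. In particular,*
$$m_{CB1(\sigma)}(C,\delta,\epsilon)=\Theta\!\left(\frac{\kappa+\ln(1/\delta)}{\epsilon}\right).$$

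**Proof: a) Sufficiency and the upper bound.** If $\sigma$ is predictive, covering is reflexive for every target. By Proposition 3.1 the error is at most the uncovered mass, and Corollary 4.3 applies.

**b) Necessity.** Suppose that for some target a point $x$ fails to cover itself. That target is non-constant. Take $z$ from Proposition 3.2 with $Y=\{x\}$, and let $\mu$ be uniform on $\{x,z\}$. At every sample size $m\ge1$, the error is at least $1/2$ with probability at least $1/2$, so the learner is not PAC. If instead $\kappa$ is infinite, Proposition 4.4 applies at every sample size, with the same conclusion.

**c) The lower bound.** A finite $\kappa$ is attained by a non-constant target, so Proposition 4.4 gives the first term. For the second, put mass $\epsilon$ on a positive point and the rest on a negative point. With probability $(1-\epsilon)^m\ge e^{-m\epsilon/(1-\epsilon)}$ no positive example is drawn, and the error is then $\epsilon$. This probability is at least $\delta$ whenever $m\le(1-\epsilon)\ell/\epsilon$. □

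By (3), the coefficient 1 of $\ell/\epsilon$ in the upper bound cannot be reduced. The same is true of the coefficient of $\kappa/\epsilon$.

**Example 4.6 Sharpness of the Leading Constant.** Fix $q>16$. Let $X=\{z\}\cup([q]\times\{1,2,\dots\})$, with $z$ the only negative point of the target $t$. Set $\sigma((a,i),(a,j))=1$ for $j\le i$, set $\sigma(z,z)=1$, and set $\sigma(x,z)=1/2$ for $x\ne z$. All other values are 0. The points covering $(a,i)$ are the $(a,j)$ with $j\le i$. Thus $\sigma$ is predictive and $\kappa=q+1$.

For sample size $m\geq 2$, give $z$ mass $\eta=m^{-1/2}$, and give each $(a,i)$ with $i\le m^2$ mass $p=(1-\eta)/(qm^2)$. Once $z$ is drawn, every uncovered point is misclassified. As $m\to\infty$, the expected error is therefore at least
$$q\sum_{i=1}^{m^2}p(1-ip)^m-(1-\eta)^m\ \ge\ q\int_p^{(1-\eta)/q}(1-s)^m\,ds-e^{-\sqrt m}=\frac{q-o(1)}{m}.$$

Let $W$ be $m$ times the error. By (2), $\mathbb EW^2\le(q+1)(q+2)$, so $\operatorname{Var}W\le5q+o(1)$. For large $m$, Chebyshev's inequality gives $W\ge q-4\sqrt q$ with probability above $2/3$. Taking $m=\lfloor(q-4\sqrt q)/\epsilon\rfloor$ shows that, for $\delta\le2/3$,
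$$\liminf_{\epsilon\to0}\ \epsilon\cdot m_{CB1(\sigma)}(\{t\},\delta,\epsilon)\ \ge\ q-4\sqrt q=\kappa-O(\sqrt\kappa).\qquad\square$$

### 4.3 Inductive Bias for Monomial Targets

Griffiths and Bridge observed that $CB1(\sigma_H)$ learns monomials more slowly when they have fewer literals, but could not derive this from their hypothesis spaces. Langley and Iba [LI93] analyse the average case. Theorem 4.5 reduces the worst case to a packing problem.

**Proposition 4.7 The Unweighted Feature Count.** *We have $\kappa(M_{N,k},\sigma_H)\ge k2^{N-k-1}$. If $k\le N/2$, then also*
$$\kappa(M_{N,k},\sigma_H)\le(k+1)\,e^{k^2/(N-k)}\,2^{N-k}.$$
*Hence $\kappa(M_{N,k},\sigma_H)=\Theta(k2^{N-k})$ for $k\le\sqrt N$.*

**Proof:** Put $n=N-k$ and write points as $(a,b)\in D_k\times D_n$. By symmetry, assume that the positive points are those with $a=0$. If $a$ has Hamming weight $w\ge1$, then $(a,b)$ is covered exactly by the negative points within distance $w$ of it.

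**a) Lower bound.** The points with $a$ of weight 1 and $b$ of even weight are at pairwise distance at least 2. They are therefore independent, and there are at least $k2^{n-1}$ of them.

**b) Upper bound.** Fix an independent set and a vector $a$ of weight $w$, and put $s=\lfloor w/2\rfloor$. The vectors $b$ that occur with $a$ are at pairwise distance greater than $w$, so the balls of radius $s$ about them are disjoint. Their number is at most $2^n/\binom ns\le2^n(s/n)^s$, where $0^0=1$. This also holds when $w=0$.

Now $\binom k{2s}+\binom k{2s+1}\le(k+1)k^{2s}/(2s)!$ and $(2s)!\ge s!\,s^s$. Summing over $a$ bounds the size of the set by
$$(k+1)2^n\sum_{s\ge0}\frac{(k^2/n)^s}{s!}=(k+1)2^ne^{k^2/n}.\qquad\square$$

A better fixed measure might be expected to remove the exponential dependence on $N$. None does.

**Proposition 4.8** *Every similarity measure on $D_N$ satisfies $\kappa(M_{N,k},\sigma)\ge k2^{N-k}/N$.*

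**Proof:** For each $x$, choose $\nu(x)\ne x$ maximising $\sigma(x,\cdot)$ over $D_N\setminus\{x\}$. Let $F_t=\{x:t(x)=1,\ t(\nu(x))=0\}$. No member of $F_t$ is covered by any other point, so $F_t$ is independent.

Fix $x$ and a bit on which $x$ and $\nu(x)$ differ. There are $\binom{N-1}{k-1}$ targets in $M_{N,k}$ that accept $x$ and use this bit, and each has $x\in F_t$. The average of $|F_t|$ over $M_{N,k}$ is therefore at least
$$\frac{2^N\binom{N-1}{k-1}}{2^k\binom Nk}=\frac{k2^{N-k}}N.\qquad\square$$

To match this bound, we order the cube so that each monomial changes value only rarely. Orderings with few crossings are a tool of Chazelle and Welzl [CW89]. Ours is built from the Hamming code.

**Proposition 4.9** *There is a symmetric measure $\sigma^*$ on $D_N$, predictive of every concept space, such that $\kappa(M_{N,k},\sigma^*)\le13k2^{N-k}/N$ for all $k$.*

**Proof: a) Construction.** Let $n$ be the largest number of the form $2^r-1$ with $n\le N$, so that $n+1>N/2$. The Hamming code $\mathcal H\subseteq D_n$ has $2^n/(n+1)$ words, and the balls $B(c)$ of radius 1 about them partition $D_n$. Every non-zero word of the dual code has weight $(n+1)/2$. So on any $j<(n+1)/2$ coordinates, each pattern occurs in exactly $2^{n-j}/(n+1)$ words of $\mathcal H$.

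Partition $D_N$ into the *blocks* $B(c)\times\{b\}$, with $c\in\mathcal H$ and $b\in D_{N-n}$. List the points as $d_1,\dots,d_{2^N}$, one block after another, and put
$$\sigma^*(d_i,d_{i'})=\frac1{1+|2^i-2^{i'}|}.$$
Each point is strictly most similar to itself, so $\sigma^*$ is predictive.

**b) Runs.** Fix $t\in M_{N,k}$. A *run* is a maximal interval of the list on which $t$ is constant. Suppose $i'<i$ lie in the same run. A point $d_l$ of the other class has $l<i'$ or $l>i$, and in both cases $|2^i-2^l|>2^i-2^{i'}$. Thus $d_{i'}$ covers $d_i$. It follows that $\kappa(t,\sigma^*)\le2R+1$, where $R$ is the number of positive runs.

**c) Counting.** Let $j$ of the literals of $t$ lie in the first $n$ coordinates. We claim that
$$R\le(2j+1)2^{N-k}/(n+1).\tag{4}$$
If $j\ge(n+1)/2$, this holds because there are only $2^{N-k}$ positive points.

Otherwise, fix one of the $2^{N-n-k+j}$ vectors $b$ that satisfy the remaining literals, and put $Q=2^{n-j}/(n+1)$. The blocks with this $b$ are of three kinds.

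- In $Q$ blocks, $c$ satisfies all $j$ literals. Such a block has $j$ negative points, so it meets at most $j+1$ positive runs.
- In $jQ$ blocks, $c$ violates exactly one literal. Such a block has one positive point.
- The other blocks have no positive points.

Summing over $b$ gives (4). Hence $R\le6k2^{N-k}/N$, and the result follows since $k2^{N-k}/N\ge1$. □

Propositions 4.8 and 4.9, together with Theorem 4.5, give the following.

**Corollary 4.10 The Best Fixed Measure.** *For all $1\le k\le N$,*
$$\min_\sigma\ m_{CB1(\sigma)}(M_{N,k},\delta,\epsilon)=\Theta\!\left(\frac{k2^{N-k}/N+\ln(1/\delta)}{\epsilon}\right).$$
*The single measure $\sigma^*$ attains this order for every $k$.*

## 5 Learning with Variable Similarity Measures

Corollary 4.10 shows that a learner which stores every example can learn monomials efficiently only by varying its measure. We first allow the measure to depend on the target (§5.1 and §5.2), and then infer it from the sample (§5.3).

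**Definition 5.1 The Learner $CB2$** [GB95a]. *Given a monomial target $t$, run $CB1$ with the feature count that has weight 1 on the bits used by $t$ and weight 0 elsewhere. Let $H_t$ be the set of hypotheses that can result.*

### 5.1 Independence under the Weighted Feature Count

**Definition 5.2** *For $v\in(0,1]^k$ and $S\subseteq[k]$, write $v(S)=\sum_{i\in S}v_i$. Let $\tau(v)$ be the largest size of a family of non-empty subsets of $[k]$ in which distinct members satisfy*
$$v(S\cap T)<\tfrac12\min\{v(S),v(T)\}.\tag{5}$$
*Write $\tau_k=\tau(1,\dots,1)$.*

Condition (5) says that $S$ and $T$ are further from each other than either is from the origin. So $\tau_k$ is a strict kissing number for the cube. Its Euclidean counterpart is familiar from upper bounds for nearest-neighbour rules [DW79].

**Proposition 5.1** *Let $t\in M_{N,k}$. Let $\sigma$ be the feature count with weights $v\in(0,1]^k$ on the bits used by $t$ and weight 0 elsewhere. Then $\sigma$ is predictive of $\{t\}$, and $\kappa(t,\sigma)=1+\tau(v)$.*

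**Proof:** Let $S(x)\subseteq[k]$ index the literals violated by $x$. Every subset arises in this way. The similarity $\sigma(x,y)$ is a strictly decreasing function of $v(S(x)\triangle S(y))$.

The positive points are those with $S(x)=\emptyset$, and they all cover one another. For negative $x$ and $y$, we have $y\to x$ iff $v(S(x)\triangle S(y))\le v(S(x))$. Equivalently,
$$y\to x\iff v(S(x)\cap S(y))\ge\tfrac12v(S(y)).\tag{6}$$
Covering is therefore reflexive. A largest independent set consists of one positive point, together with one point for each member of a largest family satisfying (5). □

**Proposition 5.2 Optimal Weights.** *We always have $\tau(v)\ge k$, with equality when $v_i=2^{-i}$.*

**Proof:** The singletons satisfy (5). Now let $v_i=2^{-i}$. If $S$ and $T$ have the same least element $i$, then $v(S\cap T)\ge2^{-i}>v(S)/2$. So the members of a family satisfying (5) have distinct least elements. □

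Geometric weights are a standard way of making comparisons lexicographic. Equal weights behave very differently, and to estimate $\tau_k$ we use classical bounds on codes. Let $H_2$ be the binary entropy function.

**Lemma 5.3 Bounds on Codes.** *Consider a sequence of binary codes of lengths $k\to\infty$ with pairwise distances at least $(\rho+o(1))k$.*

1. (Plotkin [Plo60].) *If $\rho\ge1/2$, the codes have size $2^{o(k)}$.*
2. (McEliece, Rodemich, Rumsey and Welch [MRRW77].) *Suppose the codes have constant weight $(\omega+o(1))k$, with $\omega\le1/2$ and $0<\rho<2\omega(1-\omega)$. Then they have size at most $2^{(H_2(\beta)+o(1))k}$, where*
$$\beta=\frac{1-\sqrt{1-\xi^2}}2,\qquad \xi=\sqrt{4\omega(1-\omega)-2\rho+\rho^2}-\rho.$$

**Proposition 5.4 Growth of $\tau_k$.** *For all sufficiently large $k$, $\ 1.067^k\le\tau_k<1+\tau_k\le1.139^k$.*

**Proof:** Let $A(k,w)$ be the largest number of $w$-subsets of $[k]$ at pairwise Hamming distance greater than $w$. For $w$-sets with unit weights, this condition is exactly (5). Hence
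$$\max_{1\le w\le k}A(k,w)\le\tau_k\le k\max_{1\le w\le k}A(k,w).$$

**a) Lower bound.** We use the greedy Gilbert–Varshamov argument with $w=\lfloor k/7\rfloor$. The number of $w$-sets within distance $w$ of a given one is
$$\sum_{j\le w/2}\binom wj\binom{k-w}j\le2^w\binom{k-w}{\lfloor w/2\rfloor}.$$
Dividing $\binom kw$ by this quantity gives $A(k,w)\ge2^{(c-o(1))k}$, where
$$c=H_2(\tfrac17)-\tfrac17-\tfrac67H_2(\tfrac1{12})=0.0941\ldots$$
Finally, $2^c>1.067$.

**b) Upper bound.** For each $k$, choose $w$ maximising $A(k,w)$. It suffices to consider subsequences along which $w/k$ tends to a limit $\omega$.

If $\omega=0$, then $A(k,w)\le\binom kw=2^{o(k)}$. If $\omega\ge1/2$, Lemma 5.3(1) applies. Otherwise Lemma 5.3(2) applies with $\rho=\omega$, giving $\xi=\sqrt{2\omega-3\omega^2}-\omega$. Since
$$(\omega+\tfrac13)^2-(2\omega-3\omega^2)=(2\omega-\tfrac13)^2\ge0,$$
we have $\xi\le1/3$. The exponent is thus at most $c'=H_2(\frac12-\frac{\sqrt2}3)<0.1874$, and $2^{c'}<1.139$. □

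### 5.2 Sample Complexity of $CB2$

**Theorem 5.5 Sample Complexity of $CB2$.** *For all $1\le k\le N$,*
$$m_{CB2}(M_{N,k},\delta,\epsilon)=\Theta\!\left(\frac{\tau_k+\ln(1/\delta)}\epsilon\right).$$
*If the $i$-th relevant bit is instead given weight $2^{-i}$, the sample complexity is $\Theta((k+\ln(1/\delta))/\epsilon)$.*

**Proof:** Apply Theorem 4.5 to each target separately, using Propositions 5.1 and 5.2. □

The better of the two bounds for $CB2$ in [GB95a] is Corollary 5.26 there, which has $\ln(|H_t|-1)$ in place of $\tau_k$. General results such as those of [Han16] depend on VC dimension instead. However accurately these quantities are evaluated, they exceed $\tau_k$ by an exponential factor.

**Proposition 5.6** *For $t\in M_{N,k}$, both the VC dimension of $H_t$ and $\log_2|H_t|$ are at least $\varphi^{k-o(k)}$, where $\varphi=(1+\sqrt5)/2>1.618$.*

**Proof:** Fix $1\le w\le k/2$ and a $w$-set $W\subseteq[k]$. For each $w$-subset $A$ of $[k]\setminus W$, choose points $x_A$ and $y_A$ with $S(x_A)=A$ and $S(y_A)=A\cup W$.

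Given any family $\mathcal A$ of these sets, form a case-base from one positive exemplar and the negative exemplars $y_A$ for $A\in\mathcal A$. By (1) and (6), $x_B$ is classified negatively iff $|B\cap(A\cup W)|\ge w$ for some $A\in\mathcal A$. This happens iff $B\in\mathcal A$.

So $H_t$ shatters $\binom{k-w}w$ points. The sum of these coefficients over $w\ge0$ is the Fibonacci number $F_{k+1}$, so the largest of them is $\varphi^{k-o(k)}$. □

### 5.3 Inferring the Weights from the Sample

The learner $CB2$ is told which bits are relevant. The executable algorithm VS-CBR of Wess and Globig [WG94], studied further in [GB97], infers them from the positive examples. It is the case $v=(1,\dots,1)$ of the following family.

**Definition 5.3 The Learner $VS(v)$.** *Fix $v\in(0,1]^N$. If the sample has no positive example, output the all-0 function. Otherwise let $U$ be the set of literals true on every positive example, and output the all-1 function if $U$ is empty. In the remaining case, store one positive example and all the negative ones. Classify by (1), with weight $v_i$ on each bit $i$ that occurs in $U$ and weight 0 elsewhere.*

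**Theorem 5.7 Sample Complexity of $VS(v)$.** *For every $v\in(0,1]^N$,*
$$m_{VS(v)}(M_N,\delta,\epsilon)=\Theta\!\left(\frac{\tau(v)+\ln(1/\delta)}\epsilon\right).$$

**Proof: a) Lower bound.** A target in $M_{N,N}$ has only one positive point, so on this target $VS(v)$ and $CB1(\sigma_v)$ have the same output. Apply Proposition 5.1 and Theorem 4.5.

**b) False negatives.** Fix a target $t=h_T$ and a distribution $\mu$. Let $g=h_U$, or let $g$ be the all-0 function if there is no positive example. When $U$ is defined it contains $T$. Hence every negative exemplar violates $U$, and $g$ is consistent with the sample.

A point accepted by $g$ is also accepted by the learner. This is immediate if $U$ is empty. Otherwise the point has similarity 1 to the positive exemplar and smaller similarity to each negative one. So the false negatives have mass at most $er_\mu(g,t)$.

There are at most $3^N+1$ possibilities for $g$. By the usual union bound for consistent hypotheses, this mass is at least $\epsilon/2$ with probability at most $(3^N+1)e^{-\epsilon m/2}$.

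**c) False positives.** There are none if $T$ is empty or the sample has no positive example. Assume $T$ is non-empty. For each fixed monomial expression $V\supseteq T$, define $y\to_Vx$ to hold when either

- $t(x)=t(y)=1$, or
- $t(x)=t(y)=0$, and $y$ covers $x$ for the target $h_V$ under the weights $v$ restricted to the bits of $V$.

Negative points of $t$ are negative for $h_V$. By (6), the relation $\to_V$ is therefore reflexive and has independence number at most $1+\tau(v)$.

Apply Corollary 4.3 to each of these at most $3^N$ relations, with parameters $\epsilon/2$ and $\delta/(2\cdot3^N)$. Once $m$ exceeds a suitable absolute constant times $(\tau(v)+N+\ln(1/\delta))/\epsilon$, all their uncovered masses are below $\epsilon/2$, except with probability less than $\delta/2$.

The learner's case-base agrees with $h_U$ and contains every negative example. By Proposition 3.1, each false positive is uncovered for $\to_U$. On the event above, the false positives thus have mass less than $\epsilon/2$.

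A sample of the same order makes the failure probability in b) less than $\delta/2$. The upper bound follows because $\tau(v)\ge N$. □

**Corollary 5.8** *On $M_N$, VS-CBR has sample complexity $\Theta((\tau_N+\ln(1/\delta))/\epsilon)$, which is exponential in $N$. With $v_i=2^{-i}$, the learner $VS(v)$ runs in polynomial time and has sample complexity $\Theta((N+\ln(1/\delta))/\epsilon)$.*

The second order is optimal among all learners. The space $M_N$ has VC dimension at least $N$, so for $N\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, every learner needs $\Omega((N+\ln(1/\delta))/\epsilon)$ examples [EHKV89].

## 6 Conclusions

The covering relation governs both properties of $CB1(\sigma)$ considered in [GB95a]. Its reflexivity decides consistency, and its independence number decides sample complexity to within an absolute constant. The independence number is thus a measure of the inductive bias carried by a similarity measure, and it can be exponentially smaller than the VC dimension of the hypothesis space.

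For monomials, no fixed measure avoids exponential sample complexity. Discarding the irrelevant bits does not avoid it either, if the relevant bits are weighted equally. In the worst case, therefore, $CB2$ does not mark the limit of what feature weighting can achieve: unequal weights make case-based learning of monomials optimal up to a constant factor.

We have not determined the exact exponential growth rate of $\tau_k$. The proof of Proposition 5.4 shows that this is a question about constant-weight codes, and we have not tried to exploit the recent improvements to coding bounds discussed in [Bar26]. All our results also assume noise-free labels and a single nearest neighbour.
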